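# The Communication Cost of Querying Hybrid MKNF Knowledge Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

Query-driven procedures for Hybrid MKNF knowledge bases, such as SLG($\mathcal O$) of Alferes, Knorr, and Swift, leave the ontology to an oracle. We ask how much the rule engine and the oracle must tell each other, whatever form their messages take and however much they compute locally. For ground knowledge bases under the well-founded semantics, we determine the worst case up to logarithmic factors.

If rules and ontology share $n$ atoms, deciding whether an atom is true requires $\Omega(n^{3/2}/\log n)$ bits. This holds for randomized procedures, for consistent knowledge bases, and for a fixed TBox consisting of one $\mathcal{EL}$ axiom, although every answer has a certificate of $O(n\log n)$ bits.

Conversely, a deterministic protocol with exponential local computation obtains the whole well-founded model with $O((n\log n)^{3/2})$ bits. It applies to any ontology, provided that all atoms of the rules are counted as shared when equality is present. For queries that the alternating fixpoint settles within $a\ge2$ steps, the cost is $n\cdot\min\{a,\sqrt n\}$ up to logarithmic factors.

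## 1. Introduction

An application that combines an ontology with non-monotonic rules need not keep the two in one place. A hospital may hold its terminology and records in a description logic (DL) reasoner, while the defaults that govern admission to a trial are evaluated by a separate rule engine. Hybrid MKNF knowledge bases [Motik and Rosati 2010] give such combinations a semantics in which information flows in both directions. The well-founded variant of that semantics [Knorr et al. 2011] is computed by an alternating fixpoint.

Alferes et al. [2013] introduced a query-driven procedure for this setting, SLG($\mathcal O$). The rule engine passes a goal, together with what it has derived, to an oracle for the ontology. The oracle returns sets of atoms that would prove the goal. Their complexity result (Theorem 5.7) assumes a polynomial bound on the number of these answers. Their concrete oracle for $\mathcal{EL}^+$ translates the ontology into rules, so that the engine in effect receives all of it.

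This leaves open how far the exchange could be reduced by better oracles or a better procedure. Let $n$ be the number of atoms that the two components share. A nearly linear exchange is a natural target: it suffices for positive programs, and every answer can be *verified* with $O(n\log n)$ bits (Proposition 5.6). The obvious way to *find* the answer is to recompute the non-false atoms each time some of them become false, which costs $O(n^2\log n)$ bits.

We show that the right exponent is $3/2$. The results concern ground knowledge bases, with the rules as part of the input, and they count communication only.

- Every procedure, even a randomized one, exchanges $\Omega(n^{3/2}/\log n)$ bits on some consistent knowledge base whose TBox is $\{\exists L.A\sqcap\exists R.A\sqsubseteq A\}$ (Theorem 4.6). On the hard instances, no procedure saves more than a logarithmic factor over transmitting the entire ABox.
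- A deterministic protocol computes the well-founded model with $O((n\log n)^{3/2})$ bits, for any ontology (Theorem 5.5). Its local computation is exponential, and if equality is present then $n$ counts all atoms of the rules.
- For queries settled within $a\ge 2$ steps of the alternating fixpoint, the lower bound is $\Omega(n\min\{a,\sqrt n/\log n\})$, and running that fixpoint costs $O(an\log n)$. So the standard construction is optimal up to a logarithmic factor for as many as $\sqrt n/\log n$ steps. Further steps raise the optimal cost by logarithmic factors only.

### The gist of the argument

A positive loop through the ontology can test whether a set held by the engine meets a set held by the oracle. If the sets are disjoint, the atoms of the test become false and are lost. Otherwise they can be used again, provided that one common element is set aside as a witness.

We arrange the shared atoms in a grid with about $\sqrt n$ columns and test all columns at once. In each round exactly one column fails. Finding it takes about $n$ bits, but the round consumes only that column and one witness from each other column. So the grid lasts for about $\sqrt n$ rounds.

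The difficulty is that the knowledge base must learn the witnesses in order to set them aside, while the parties must not be able to look them up in advance. We store them, in secret-shared form, at an address given by the failing column. Section 3 proves that this makes a hard problem for decision trees. Section 4 expresses the problem as a knowledge base.

The protocol of Section 5 shows why nothing much harder exists. Unfounded sets with more than $\sqrt n$ shared atoms can be removed at most $\sqrt n$ times. Smaller ones are cheap to name, and the parties find them while jointly learning an order in which the remaining atoms can be derived. Learning this order takes only $O(n\log n)$ corrections over the whole evaluation.

## 2. Preliminaries

We write $[m]$ for $\{1,\dots,m\}$ and $x[p]$ for the $p$-th bit of a string $x$. Logarithms are binary.

### 2.1 Well-founded Semantics of Hybrid MKNF Knowledge Bases

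A *ground Hybrid MKNF knowledge base* $\mathcal K=(\mathcal O,\mathcal P)$ consists of a DL knowledge base $\mathcal O$, identified with its first-order translation, and a finite set $\mathcal P$ of ground rules
$$H\leftarrow A_1,\dots,A_l,\ \mathbf{not}\,B_1,\dots,\mathbf{not}\,B_{l'}.$$
The set of atoms occurring in $\mathcal P$ is $\mathsf{KA}$. An atom is a *DL-atom* if its predicate occurs in $\mathcal O$.

Let $S\subseteq\mathsf{KA}$. The program $\mathcal P/S$ is obtained by deleting each rule that has a literal $\mathbf{not}\,B$ with $B\in S$, and dropping the negative literals from the other rules. For $\mathcal P/\!/S$, we also delete each rule whose head $H$ satisfies $\mathcal O\cup S\models\neg H$.

For a positive program $\mathcal Q$ over $\mathsf{KA}$, let $\mathrm{lfp}(\mathcal O,\mathcal Q)$ be the least $S\subseteq\mathsf{KA}$ that is closed under $\mathcal Q$ and contains every atom of $\mathsf{KA}$ entailed by $\mathcal O\cup S$. Define
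$$\Gamma(S)=\mathrm{lfp}(\mathcal O,\mathcal P/S),\qquad \Gamma'(S)=\mathrm{lfp}(\mathcal O,\mathcal P/\!/S),$$
$$\mathbf P_0=\emptyset,\qquad \mathbf N_0=\mathsf{KA},\qquad \mathbf P_{i+1}=\Gamma(\mathbf N_i),\qquad \mathbf N_{i+1}=\Gamma'(\mathbf P_i).$$

Both operators are antitonic. The sets $\mathbf P_i$ increase to the least fixpoint $\mathbf P_\omega$ of $\Gamma\circ\Gamma'$, and the sets $\mathbf N_i$ decrease to $\mathbf N_\omega=\Gamma'(\mathbf P_\omega)$. If $\mathcal K$ is MKNF-consistent, its well-founded model makes the atoms in $\mathbf P_\omega$ true and those outside $\mathbf N_\omega$ false.

We need only one fact about MKNF-consistency: it holds whenever $\mathcal O$ is consistent and $\Gamma=\Gamma'$. This is immediate from the criterion in [Alferes et al. 2013, Theorem 2.14].

### 2.2 Interfaces and Protocols

**Definition 2.1.** A set $\Sigma\subseteq\mathsf{KA}$ is an *interface* of $\mathcal K$ if $\mathcal K$ is equality-free and $\Sigma$ contains all DL-atoms of $\mathsf{KA}$, or if $\Sigma=\mathsf{KA}$.

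Interfaces have the following property, for all $S\subseteq\mathsf{KA}$.

> **(I)** $\mathcal O\cup S$ is consistent iff $\mathcal O\cup(S\cap\Sigma)$ is. In that case the two entail the same ground literals over $\Sigma$, and the only literals over $\mathsf{KA}\setminus\Sigma$ entailed by $\mathcal O\cup S$ are the atoms of $S\setminus\Sigma$.

For $\Sigma=\mathsf{KA}$ this is trivial. Without equality, we may restrict attention to models that interpret distinct constants differently. In such a model of $\mathcal O$, the truth values of non-DL-atoms can be changed freely.

**Definition 2.2.** In a *protocol*, the *engine* is given $\mathcal P$ and a query atom $q\in\mathsf{KA}$, and the *oracle* is given $\mathcal O$. Both know an interface $\Sigma$ with $|\Sigma|\le n$. They exchange bits, after which the engine decides whether $q\in\mathbf P_\omega$. The *cost* is the number of bits exchanged in the worst case. A *randomized* protocol may use shared random bits and may err with probability at most $1/3$ on each input.

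The query has *depth at most $a$* if $q\in\mathbf P_\omega$ implies $q\in\mathbf P_a$.

Each party knows its own component completely, may use any number of atoms outside $\Sigma$, and may compute without limit. In particular, preprocessing is free.

### 2.3 From Decision Trees to Protocols

Let $\mathrm{IP}(x,y)$ be the inner product modulo 2 of $x,y\in\{0,1\}^b$. For a partial Boolean function $F$ on $\nu$ bits, $F\circ\mathrm{IP}$ is the following problem. One party has $x_1,\dots,x_\nu$, the other has $y_1,\dots,y_\nu$, and they must compute $F(\mathrm{IP}(x_1,y_1),\dots,\mathrm{IP}(x_\nu,y_\nu))$ whenever it is defined.

**Theorem 2.3** [Chattopadhyay et al. 2021, Theorem 1.2]. *There is a constant $c_0$ such that the following holds for all $b\ge c_0\log\nu$. If every randomized decision tree for $F$ with error $1/3+2^{-b/16}$ has depth at least $D$, then every public-coin protocol for $F\circ\mathrm{IP}$ with error $1/3$ has cost $\Omega((D-O(1))\,b)$.*

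The cited theorem covers search problems, hence partial functions, and all gadgets of discrepancy at most $2^{-\eta b}$. We have stated the case of $\mathrm{IP}$, for which $\eta=1/2$.

## 3. A Problem with Hidden Witnesses

Let $\kappa\ge3$, and put
$$k=2^\kappa,\qquad m=2\lceil k/\kappa\rceil,\qquad d=m\kappa+1,\qquad \ell=8d.$$
Fix $r$ with $1\le r\le m/2$. Then $r\le k/2$ and $k\le d=O(k)$. We speak of *rounds* $t\in[r]$, *columns* $j\in[m]$, and *rows* $i\in\{0,1\}^\kappa$.

We first need a standard way of hiding $d$ bits in $\ell$ bits (cf. [Ozarow and Wyner 1984]).

**Lemma 3.1.** *There is a $d\times\ell$ matrix $\Lambda$ over $\mathbb F_2$ such that, for every $v\in\{0,1\}^d$, the equation $\Lambda u=v$ is solvable, and any $k$ bits of a uniformly random solution are uniformly distributed.*

*Proof.* Choose $\Lambda$ at random. By Hoeffding's inequality, a fixed nontrivial combination of its rows has weight at most $\ell/4$ with probability at most $e^{-\ell/8}=e^{-d}$. There are fewer than $2^d$ such combinations, so for some $\Lambda$ all of them have weight greater than $\ell/4\ge k$. The rows of this matrix, together with any $k$ distinct unit vectors, are linearly independent. Both claims follow. ∎

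**Definition 3.2.** An input consists of a bit $z_{t,j,i}$ for every round, column, and row, and a *sheet* $u_{t,j}\in\{0,1\}^\ell$ for every round and column. It is *valid* if there are

- distinct columns $c_1,\dots,c_r$,
- for each column $j$, distinct rows $w_{1,j},\dots,w_{r,j}$, and
- bits $\beta_1,\dots,\beta_r$,

such that, for all $t,j,i$,

1. $z_{t,j,i}=1$ iff $j\ne c_t$ and $i=w_{t,j}$; and
2. $\Lambda u_{t,c_t}=(w_{t,1},\dots,w_{t,m},\beta_t)$.

These data are unique if they exist. On valid inputs, define $F=\beta_1\oplus\dots\oplus\beta_r$.

So in each round one column is empty, and its sheet says where the ones in the other columns are. The next lemma shows that the sheets do not help to find the empty column.

**Lemma 3.3.** *Every randomized decision tree for $F$ with error at most $2/5$ has depth $D\ge rmk/7200$.*

*Proof.* Choose the columns $c_t$, the rows $w_{t,j}$, and the bits $\beta_t$ uniformly, subject to the distinctness conditions. Choose the sheets uniformly subject to condition 2. Some deterministic tree of depth at most $D$ is correct with probability at least $3/5$ on this distribution. We may assume that it repeats no query.

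*Reduction to one round.* For some $t$, the expected number of queries to round $t$ is at most $D/r$. Stop the tree, with an arbitrary answer, when it is about to exceed $D'=20D/r$ such queries. By Markov's inequality, it remains correct with probability at least $11/20$. Fix all choices belonging to the other rounds so that this still holds.

We drop the index $t$. Now $c$ is uniform on a set of at least $m/2$ columns, each $w_j$ is uniform on a set of at least $k/2$ rows, and $\beta$ is uniform. All of these are independent. We have a tree of depth at most $D'$ that guesses $\beta$ with probability at least $11/20$.

*Comparison with an ideal input.* In the *ideal* input, $z_{j,i}=1$ iff $i=w_j$, for every column including $c$, and all sheets are uniform. This input is independent of $(c,\beta)$. Say that a run *opens* column $j$ if it queries $z_{j,w_j}$ or more than $k$ bits of $u_j$.

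Fix $c$, $\beta$, and all $w_j$. By Lemma 3.1, every sequence of queries and answers that does not open $c$ has the same probability on the real and the ideal input. On the ideal input the tree guesses $\beta$ with probability $1/2$. Hence
$$\frac{11}{20}\le\frac12+\Pr_{\rm ideal}[c\text{ is opened}]\le\frac12+\frac2m\,\mathbb E_{\rm ideal}[\text{number of opened columns}],$$
where the second inequality uses the independence of $c$ from the ideal run.

*Counting opened columns.* At most $D'/k$ columns are opened through their sheets. At most $4D'/k$ columns receive more than $k/4$ queries to their $z$-bits. A query among the first $k/4$ to the $z$-bits of a column finds the one with conditional probability at most $1/(k/2-k/4)=4/k$. So the expected number of opened columns is at most $9D'/k$.

It follows that $1/20\le 18D'/(mk)=360D/(rmk)$. ∎

## 4. A Lower Bound for an $\mathcal{EL}$ Ontology

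We now construct a knowledge base that computes $F\circ\mathrm{IP}$. Although $F$ has more than $rmk$ input bits, the interface will have only $O(k^2)$ atoms.

### 4.1 Positive Rules in the Ontology

Let $\mathcal T=\{\exists L.A\sqcap\exists R.A\sqsubseteq A\}$. With this TBox, an ABox can store positive rules.

**Lemma 4.1.** *Let $\mathcal B$ be a finite set of positive ground rules over atoms of the form $A(v)$, each with at most two body atoms. There is an ontology $\mathcal O$ with TBox $\mathcal T$ and $O(|\mathcal B|)$ assertions such that, for all sets $S$ of such atoms, $\mathcal O\cup S\models A(v)$ iff $A(v)$ is derivable from $S$ by $\mathcal B$. Moreover, $\mathcal O\cup S$ is consistent and entails no negated atom.*

*Proof.* Facts become assertions. For a rule $A(v)\leftarrow A(v_1),A(v_2)$, where possibly $v_1=v_2$, take a new individual $e$, distinct from all individuals considered in the statement, and assert
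$$L(e,v_1),\quad R(e,v_2),\quad L(v,e),\quad R(v,e).$$
The axiom is equivalent to the Datalog rule $A(x)\leftarrow L(x,y),A(y),R(x,y'),A(y')$. It yields $A(e)$ exactly when $A(v_1)$ and $A(v_2)$ have been derived. It yields $A(v)$ exactly when $A(e)$ has been derived for some rule with head $A(v)$.

Finally, an interpretation in which all atoms are true is a model. ∎

We may therefore describe the ontology by a program $\mathcal B$. For any $\mathcal P$ that does not mention $L$, $R$, or the new individuals, $\Gamma(S)$ is the least model of $(\mathcal P/S)\cup\mathcal B$ restricted to $\mathsf{KA}$. Also $\Gamma'=\Gamma$, so the knowledge base is MKNF-consistent.

Both components will evaluate Boolean circuits of fan-in at most two. For each wire we use two atoms, its *rails*, one for each value. For each gate and each combination of its input values, a positive rule derives the rail of the resulting value. From the rails of an input string, these rules derive exactly the rails of the values that the wires take on that string.

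### 4.2 The Knowledge Base

**Example 4.2.** Suppose that the engine has $X\subseteq[k]$ and the oracle has $Y\subseteq[k]$. Take the rules
$$v_i\leftarrow\quad(i\in X),\qquad v_i\leftarrow\mathsf{Hit}\quad(i\notin X),\qquad \mathsf{Hit}\leftarrow v_i\quad(i\in Y),$$
of which the last group belongs to the oracle. If $X\cap Y=\emptyset$, then $\mathsf{Hit}$ is unfounded. If $X\cap Y=\{w\}$, then all $v_i$ are derivable.

In the second case we would like to reuse the $v_i$, by making some of them wait for a further atom $\mathsf{Hit}'$. But if $v_w$ has to wait, the derivation of $\mathsf{Hit}$ is destroyed, and with it the second test. So the engine has to exempt $v_w$ from later tests, and the oracle has to ignore it in them.

The construction below does this for all columns, with inner products in place of conjunctions. Let $\nu=rm(k+\ell)$ be the number of input bits of $F$. Let $b=\gamma\kappa$, where the integer constant $\gamma$ is large enough that $b\ge c_0\log\nu$ and $1/3+2^{-b/16}\le 2/5$.

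In $F\circ\mathrm{IP}$, the engine has strings $x_{t,j,i}\in\{0,1\}^b$ and $\hat x_{t,j}\in\{0,1\}^{\ell b}$. The oracle has corresponding strings $y_{t,j,i}$ and $\hat y_{t,j}$. They determine $z_{t,j,i}=\mathrm{IP}(x_{t,j,i},y_{t,j,i})$, and $u_{t,j}$ consists of the $\ell$ blockwise inner products of $\hat x_{t,j}$ and $\hat y_{t,j}$.

**Definition 4.3.** The knowledge base $\mathcal K(x,y)$ consists of the rules below, for all index values in range and all $\varepsilon\in\{0,1\}$. Capitalized names denote the interface atoms. These, and all other atoms in the oracle's rules, stand for atoms $A(v)$ with distinct individuals $v$. The remaining atoms are non-DL-atoms.

The engine has the following *control rules*:
$$\begin{aligned}
&(1)&\mathsf{alive}(1,j)&\leftarrow\\
&(2)&\mathsf{alive}(t+1,j)&\leftarrow\mathsf{alive}(t,j),\ \mathsf{Sel}(t,j')&&\text{for }j'\ne j\\
&(3)&\mathsf{Sel}(t,j)&\leftarrow\mathsf{alive}(t,j),\ \mathbf{not}\,\mathsf{Hit}(t,j)\\
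&(4)&\mathsf{own}(t,p,\varepsilon)&\leftarrow\mathsf{Sel}(t,j)&&\text{if }\hat x_{t,j}[p]=\varepsilon\\
&(5)&\mathsf{fresh}(1,j,i)&\leftarrow\\
&(6)&\mathsf{fresh}(t+1,j,i)&\leftarrow\mathsf{fresh}(t,j,i),\ \mathsf{bit}(t,j,p,1-i[p])&&\text{for }p\in[\kappa].
\end{aligned}$$
The oracle has the control rules
$$(7)\qquad\mathsf{Sheet}(t,p,\varepsilon)\leftarrow\mathsf{Sel}(t,j)\qquad\text{if }\hat y_{t,j}[p]=\varepsilon.$$

The engine's control rules also include a circuit for each round $t$. Its input rails are $\mathsf{own}(t,\cdot,\cdot)$ and $\mathsf{Sheet}(t,\cdot,\cdot)$. It takes the $\ell$ blockwise inner products, multiplies the result by $\Lambda$, and reads the product as $m$ rows followed by one bit. The rails for the $p$-th bit of the $j$-th row are $\mathsf{bit}(t,j,p,\varepsilon)$. A last circuit, also among the engine's control rules, adds the $r$ final bits modulo 2. The query $q$ is its output rail for the value 1.

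The engine has the following *test rules*:
$$\begin{aligned}
&(8)&\mathsf{pass}(t,j,i)&\leftarrow\mathsf{Hit}(t,j)\\
&(9)&\mathsf{pass}(t,j,i)&\leftarrow\mathbf{not}\,\mathsf{fresh}(t,j,i)\qquad\text{for }t\ge2\\
&(10)&\mathsf{Val}(j,i,p,\varepsilon)&\leftarrow\{\mathsf{pass}(t,j,i)\mid t\in[r],\ x_{t,j,i}[p]\ne\varepsilon\}\\
&(11)&\mathsf{Row}(t,j,p,\varepsilon)&\leftarrow\mathbf{not}\,\mathsf{bit}(t,j,p,1-\varepsilon).
\end{aligned}$$
The body of (10) is the conjunction of the listed atoms. The oracle has the test rules
$$\begin{aligned}
&(12)&\mathsf{usable}(1,j,i)&\leftarrow\\
&(13)&\mathsf{usable}(t+1,j,i)&\leftarrow\mathsf{usable}(t,j,i),\ \mathsf{Row}(t,j,p,1-i[p])\qquad\text{for }p\in[\kappa]\\
&(14)&\mathsf{Hit}(t,j)&\leftarrow\mathsf{usable}(t,j,i),\ \mathsf{one}(t,j,i).
\end{aligned}$$

The oracle's test rules also include, for all $t,j,i$, a circuit for $\mathrm{IP}(\cdot,y_{t,j,i})$. Its input rails are $\mathsf{Val}(j,i,\cdot,\cdot)$, and its output rail for the value 1 is $\mathsf{one}(t,j,i)$.

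The $\mathsf{Val}$ atoms form the reusable grid, and carry no round index. Rule (9) exempts earlier witnesses from a test, and rule (13) makes the oracle ignore them.

The program depends only on the engine's input, and the ABox only on the oracle's. Since $mb=\Theta(k)$, $\ell=O(k)$, and $r\le m/2$, the interface has
$$2rm+2r\ell b+2mkb+2rm\kappa=O(k^2)$$
atoms. The whole knowledge base has $O(r(mkb+m\ell b+m^2+d\ell))=O(rk^2)$ occurrences of atoms.

### 4.3 Correctness

Assume that $x$ and $y$ determine a valid input of $F$. Call an atom a *control atom* or a *test atom* according to the kind of rules that define it. In every rule, the positive body atoms are of the same kind as the head. The negated atoms are of the other kind and belong to $\mathsf{KA}$.

For a set $S$ of control atoms, let $G(S)$ be the set derived by the test rules when $\mathbf{not}\,B$ is read as $B\notin S$. For a set $Z$ of test atoms, define $C(Z)$ from the control rules in the same way. Put
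$$S_0=\emptyset,\qquad S_{t+1}=C(G(S_t)).$$
This sequence is increasing. By Lemma 4.1, the control atoms of $\mathbf P_{2t}$ are exactly $S_t\cap\mathsf{KA}$.

Let $S^*$ be the set derivable from $\mathsf{Sel}(1,c_1),\dots,\mathsf{Sel}(r,c_r)$ by the control rules other than (3). By inspection of the rules and condition 2 of Definition 3.2:

- $\mathsf{Sel}(t,j)\in S^*$ iff $j=c_t$;
- $\mathsf{alive}(t,j)\in S^*$ iff $j\notin\{c_1,\dots,c_{t-1}\}$;
- $\mathsf{bit}(t,j,p,\varepsilon)\in S^*$ iff $w_{t,j}[p]=\varepsilon$;
- $\mathsf{fresh}(t,j,i)\in S^*$ iff $i\notin\{w_{1,j},\dots,w_{t-1,j}\}$;
- $q\in S^*$ iff $F=1$.

We first show that nothing else becomes true.

**Lemma 4.4.** *$S_t\subseteq S^*$ for all $t$.*

*Proof.* We show by induction on $t$ that $\mathsf{Hit}(t,j)\in G(S^*)$ whenever $j\notin\{c_1,\dots,c_t\}$. Let $i=w_{t,j}$.

For $s<t$, the induction hypothesis and (8) give $\mathsf{pass}(s,j,i)$. For $s>t$, we have $\mathsf{fresh}(s,j,i)\notin S^*$, so (9) gives $\mathsf{pass}(s,j,i)$. The body of (10) for $\mathsf{Val}(j,i,p,x_{t,j,i}[p])$ contains only atoms $\mathsf{pass}(s,j,i)$ with $s\ne t$. Hence all rails of $x_{t,j,i}$ are derived. Since $z_{t,j,i}=1$, so is $\mathsf{one}(t,j,i)$.

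Rule (11) derives $\mathsf{Row}(s,j,p,w_{s,j}[p])$ for all $s$ and $p$. For each $s<t$, the rows $i$ and $w_{s,j}$ differ in some bit, so (12) and (13) derive $\mathsf{usable}(t,j,i)$. Now (14) gives $\mathsf{Hit}(t,j)$, which completes the induction.

Consequently, $\mathsf{alive}(t,j)\in S^*$ and $\mathsf{Hit}(t,j)\notin G(S^*)$ together imply $j=c_t$. So $S^*$ is closed under (3) as well, and $C(G(S^*))\subseteq S^*$. The lemma follows by monotonicity of $C\circ G$. ∎

Next we show that the rounds are carried out one after another.

**Lemma 4.5.** *$\mathsf{Sel}(t,c_t)\in S_t$ for all $t\in[r]$.*

*Proof.* We use induction on $t$. Let $j=c_t$. If $t\ge2$, then $S_{t-1}$ contains $\mathsf{Sel}(s,c_s)$ for all $s<t$ and is closed under the control rules other than (3). It therefore contains

- $\mathsf{alive}(t,j)$,
- $\mathsf{bit}(s,j,p,w_{s,j}[p])$ for all $s<t$ and all $p$, and
- $\mathsf{fresh}(t,j,i)$ for all $i\notin\{w_{1,j},\dots,w_{t-1,j}\}$.

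If $t=1$, then $\mathsf{alive}(t,j)$ is a fact. In both cases, by (3), it suffices to show that $\mathsf{Hit}(t,j)\notin G(S_{t-1})$.

Suppose otherwise. Take a derivation and consider the first occurrence of $\mathsf{Hit}(t,j)$ in it, obtained by (14) for some row $i$.

For $s<t$, rule (11) can derive $\mathsf{Row}(s,j,p,\varepsilon)$ only for $\varepsilon=w_{s,j}[p]$. So $\mathsf{usable}(t,j,i)$ implies that $i\ne w_{s,j}$ for all $s<t$. Rule (9) for $\mathsf{pass}(t,j,i)$ is thus blocked if $t\ge2$, and it is absent if $t=1$. Hence $\mathsf{pass}(t,j,i)$ does not occur before $\mathsf{Hit}(t,j)$.

By (10), the only rails $\mathsf{Val}(j,i,\cdot,\cdot)$ that occur before $\mathsf{Hit}(t,j)$ are then those of $x_{t,j,i}$. As $\mathsf{one}(t,j,i)$ was derived from them, $z_{t,j,i}=1$. This contradicts $j=c_t$. ∎

**Theorem 4.6.** *Let $n$ be sufficiently large and $a\ge2$. Consider ground, MKNF-consistent knowledge bases with TBox $\{\exists L.A\sqcap\exists R.A\sqsubseteq A\}$ and at most $n$ interface atoms. Every randomized protocol that answers all queries of depth at most $a$ to such knowledge bases has cost*
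$$\Omega\bigl(n\cdot\min\{a,\sqrt n/\log n\}\bigr).$$
*In particular, without a bound on the depth the cost is $\Omega(n^{3/2}/\log n)$. This already holds for knowledge bases with $O(n^{3/2}/\log n)$ occurrences of atoms.*

*Proof.* Choose the largest $\kappa$ for which the interface in Definition 4.3 has at most $n$ atoms for all $r\le m/2$. Then $k=\Theta(\sqrt n)$ and $m=\Theta(\sqrt n/\log n)$. Let $r=\min\{\lfloor a/2\rfloor,m/2\}$.

Lemmas 4.4 and 4.5 give $S_r=S^*=\bigcup_tS_t$. So $q\in\mathbf P_\omega$ iff $F=1$, and in that case $q\in\mathbf P_{2r}\subseteq\mathbf P_a$. The parties can build their components of $\mathcal K(x,y)$ without communicating. A protocol as in the statement therefore solves $F\circ\mathrm{IP}$, with one more bit to announce the result.

By Lemma 3.3 and Theorem 2.3, its cost is $\Omega(rmkb)=\Omega(rn)$. The knowledge base has $O(rk^2)=O(rn)$ occurrences of atoms. ∎

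The hard instances have polynomially many atoms, so each literal of their doubled versions, as used by SLG($\mathcal O$), can be written with $O(\log n)$ bits. This gives the following consequence for SLG($\mathcal O$) and its variants.

**Corollary 4.7.** *Consider any procedure that correctly answers atomic queries to the knowledge bases of Theorem 4.6, and that accesses the ontology only through an oracle with no other access to the rules. Suppose that calls and answers are nonempty sequences of literals of the doubled knowledge base and separators. Then their total length is $\Omega(n^{3/2}/\log^2n)$ in the worst case.*

The ABox of a hard instance can be sent with $O(n^{3/2})$ bits. On these instances, handing the whole ontology to the engine is thus optimal up to a factor $O(\log n)$.

## 5. A Protocol for Arbitrary Ontologies

We now allow any $\mathcal O$, and we do not assume consistency. To treat inconsistent intermediate sets uniformly, we add to both $\Sigma$ and $\mathsf{KA}$ an atom $\bot$ that is false in all interpretations and occurs in no rule. This does not affect the other atoms. Below we assume $n\ge 2$ and $|\Sigma|\le n$, which changes $n$ by at most one.

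### 5.1 Closed Sets

For a positive program $\mathcal Q$ and $X\subseteq\Sigma$, let $\mathrm{cl}(\mathcal Q,X)$ be $\mathsf{KA}$ if $\bot\in X$. Otherwise, let it be the least superset of $X$ closed under $\mathcal Q$. We call $X$

- *$\mathcal Q$-closed* if $\mathrm{cl}(\mathcal Q,X)\cap\Sigma=X$, and
- *$\mathcal O$-closed* if it contains every atom of $\Sigma$ entailed by $\mathcal O\cup X$.

Both families contain $\Sigma$ and are closed under intersection. A $\mathcal Q$-closed set remains closed when rules are deleted from $\mathcal Q$.

**Lemma 5.1.** *If $X$ is $\mathcal Q$-closed and $\mathcal O$-closed, then $\mathrm{lfp}(\mathcal O,\mathcal Q)\subseteq\mathrm{cl}(\mathcal Q,X)$. Equality holds for the least such $X$.*

*Proof.* The inclusion is trivial if $\bot\in X$. Otherwise $\mathcal O\cup X$ is consistent. The set $\mathrm{cl}(\mathcal Q,X)$ meets $\Sigma$ in $X$, so by (I) it is closed under entailment as well as under $\mathcal Q$. This gives the inclusion.

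Conversely, let $S=\mathrm{lfp}(\mathcal O,\mathcal Q)$. Then $S\cap\Sigma$ is $\mathcal O$-closed, and $\mathrm{cl}(\mathcal Q,S\cap\Sigma)\subseteq S$. So $S\cap\Sigma$ is also $\mathcal Q$-closed. The least $X$ is contained in it, whence $\mathrm{cl}(\mathcal Q,X)\subseteq S$. ∎

The parties can find the least such $X$ by taking turns to name new interface atoms that they can derive from those already named. This costs $O(\log n)$ bits per atom. Moreover, by (I), the engine can form $\mathcal P/\!/S$ once it is told which $\xi\in\Sigma$ satisfy $\mathcal O\cup(S\cap\Sigma)\models\neg\xi$, and whether that set is inconsistent. We call these atoms *refuted*.

Each application of $\Gamma$ or $\Gamma'$ therefore costs $O(n\log n)$ bits, and we obtain the following.

**Proposition 5.2.** *Queries of depth at most $a$ can be answered deterministically with $O(an\log n)$ bits.*

### 5.2 Schedules

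The protocol maintains an increasing set $T$ of true atoms and a decreasing set $M\subseteq\Sigma$ of atoms that are not known to be false. A subset of $\Sigma$ is *closed for the engine* if it is $(\mathcal P/\!/T)$-closed, and *closed for the oracle* if it is $\mathcal O$-closed. The set $M$ is known to both parties and is always closed for both.

A nonempty $U\subseteq M$ is *unfounded for* a party if $M\setminus U$ is closed for that party. A set that is unfounded for both can be removed from $M$.

Unfoundedness persists. If $U$ is unfounded for a party, and $M$ later shrinks to $M'$ while $T$ grows, then $M'\setminus U=M'\cap(M\setminus U)$ is still closed for that party. So $U\cap M'$ is empty or unfounded for it.

**Definition 5.3.** A *report* is a pair $(\pi,U)$, where $\pi$ is a party and $U$ was unfounded for $\pi$ when the report was made.

A *schedule* on $M$ is a linear order of $M$ together with an assignment of each atom to one of the two parties. It *credits* a nonempty $U\subseteq M$ to the party assigned to the first atom of $U$.

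For a set $E$ of reports, $V(E,M)$ is the set of schedules on $M$ that, for every $(\pi,U)\in E$ with $U\cap M\ne\emptyset$, do not credit $U\cap M$ to $\pi$.

A schedule is a guess at the order in which the atoms of $M$ can be derived, and at who derives them. A party cannot derive the first atom of a set that is unfounded for it, so reports rule out schedules. The next lemma shows that this progress survives the removal of atoms.

**Lemma 5.4.**

1. *If $V(E,M)=\emptyset$, then a set that is unfounded for both parties can be determined from $E$ and $M$ alone.*
2. *If $V(E,M)\ne\emptyset$, $E\subseteq E'$, and $M'\subseteq M$, then $|V(E',M')|\le|V(E,M)|$.*

*Proof.* (1) Build a schedule greedily, starting with $W=M$. Choose an atom $v\in W$ and a party $\pi$ such that no $(\pi,U)\in E$ satisfies $v\in U\cap M\subseteq W$. Append $v$, assign it to $\pi$, and delete it from $W$. Ties are broken in a fixed way.

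Suppose that this exhausts $W$. When the first atom of a reported set $U\cap M$ was chosen, all of $U\cap M$ was still in $W$, so that atom was not assigned to the reporting party. The schedule would then belong to $V(E,M)$, a contradiction.

Hence the process stops at some $W\ne\emptyset$. For each party, $W$ is then a union of sets $U\cap M$ reported by that party. So $M\setminus W$ is an intersection of sets closed for that party, and $W$ is unfounded for both.

(2) Fix $\sigma\in V(E,M)$, and let $\tau$ be its restriction to $M\setminus M'$. Map each $\sigma'\in V(E',M')$ to the concatenation $\sigma'\tau$. This map is injective.

Consider $(\pi,U)\in E$ with $U\cap M\ne\emptyset$. If $U$ meets $M'$, then $\sigma'\tau$ credits $U\cap M$ as $\sigma'$ credits $U\cap M'$. Otherwise it credits $U\cap M$ as $\sigma$ does. In neither case is the set credited to $\pi$. So $\sigma'\tau\in V(E,M)$. ∎

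### 5.3 The Protocol and Its Properties

Fix a threshold $h\ge1$. Initially $M=\Sigma$, $E=\emptyset$, $N=\mathsf{KA}$, and $T=\Gamma(N)$. The engine knows $N$ and $T$. Both parties know $M$, $E$, $T\cap\Sigma$, and the atoms refuted by $T\cap\Sigma$. They repeat the following operations.

1. **Propagation.** Set $N:=\mathrm{cl}(\mathcal P/\!/T,M)$ and then $T:=\Gamma(N)$. Repeat until $T$ does not change.
2. **Report.** Each party looks for a set of at most $h$ atoms that is unfounded for it and is credited to it by at least half of the schedules in $V(E,M)$. If either party has one, then one such set is announced, the report is added to $E$, and operation 3 is skipped.
3. **Recomputation.** Compute the least set $X$ that is closed for both parties. If $X=M$, stop. Otherwise set $M:=X$.
4. **Repair.** While $V(E,M)=\emptyset$, remove from $M$ the set given by Lemma 5.4(1).

Repair needs no communication. It terminates because the empty schedule belongs to $V(E,\emptyset)$.

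**Theorem 5.5.** *For every ground Hybrid MKNF knowledge base with an interface of at most $n$ atoms, the protocol with $h=\lceil\sqrt{n/\log n}\,\rceil$ stops with $T=\mathbf P_\omega$ and $N=\mathbf N_\omega$. Its cost is $O((n\log n)^{3/2})$.*

*Proof.* *Correctness.* By induction over the updates, $M$ and $N$ only decrease and $T$ only increases. The set $M$ remains closed for both parties, because $\mathcal P/\!/T$ only loses rules and only sets unfounded for both parties are removed.

Initially $T=\mathbf P_1\subseteq\mathbf P_\omega$. If $T\subseteq\mathbf P_\omega$, then Lemma 5.1 gives
$$\mathrm{cl}(\mathcal P/\!/T,M)\supseteq\Gamma'(T)\supseteq\Gamma'(\mathbf P_\omega)=\mathbf N_\omega.$$
So the next value of $T$ is contained in $\Gamma(\mathbf N_\omega)=\mathbf P_\omega$. Thus $T\subseteq\mathbf P_\omega$ throughout.

When the protocol stops, Lemma 5.1 gives $N=\Gamma'(T)$, and $T=\Gamma(N)$ holds after Propagation. So $T$ is a fixpoint of $\Gamma\circ\Gamma'$ contained in the least one. Hence $T=\mathbf P_\omega$ and $N=\mathbf N_\omega$.

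*Number of iterations.* Every iteration starts with $V(E,M)\ne\emptyset$. By Lemma 5.4(2), $|V(E,M)|$ does not increase from the start of one iteration to the start of the next. Initially it is at most $2^nn!$.

At most $n$ iterations shrink $M$. Every other iteration, except the last, makes a report that eliminates at least half of the schedules. There are thus at most $\log(2^nn!)+n+1=O(n\log n)$ iterations. The reports cost $O(hn\log^2n)$ bits in total.

*Cost of Recomputation.* Suppose that $X\ne M$. Since $X\subseteq M$, the set $M\setminus X$ is unfounded for both parties. At least half of the schedules credit it to one of them. As no report was available, $|M\setminus X|>h$.

Recomputation therefore occurs at most $n/h+1$ times, at $O(n\log n)$ bits each.

*Cost of Propagation.* The engine computes $N$ alone. Since $T$ increases, the computation of $\Gamma(N)$ can resume from the previous $T\cap\Sigma$, which is already $\mathcal O$-closed. The oracle is involved only when the engine derives a new interface atom.

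Over the whole run, including the initialization, each interface atom is announced at most once as true and at most once as refuted. This costs $O(n\log n)$ bits, plus $O(1)$ bits per iteration to signal the end of Propagation.

The total is $O(hn\log^2n+(n/h+1)\,n\log n)=O((n\log n)^{3/2})$. ∎

The same invariants show that verifying an answer is much cheaper than finding it.

**Proposition 5.6.** *There is a nondeterministic protocol of cost $O(n\log n)$ that has an accepting run on every input, and in which every accepting run gives the engine $\mathbf P_\omega$ and $\mathbf N_\omega$.*

*Proof.* Alternate Propagation with guessing a set to remove from $M$. Each party checks that the guessed set is unfounded for it. After some Propagation, perform one Recomputation and accept iff $X=M$.

The correctness argument above applies to every accepting run. Guessing $M\setminus X$ each time produces such a run. The guessed sets are disjoint, so naming them costs $O(n\log n)$ bits in total. The same bound holds for Propagation and for the single Recomputation. ∎

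## 6. Discussion and Conclusions

### 6.1 Related Work

The separation between engine and oracle studied here is that of Alferes et al. [2013]. Later systems translate OWL 2 EL and OWL 2 QL ontologies into rules [Ivanov et al. 2013; Costa et al. 2015], which in our terms is a protocol with a single message. Well-founded dl-programs [Eiter et al. 2011] also treat the ontology as an external component. We know of no earlier study of the communication that the well-founded semantics requires.

Standard problems give nearly linear lower bounds, already for positive rules. Set disjointness gives $\Omega(n)$ for randomized protocols [Kalyanasundaram and Schnitger 1992], and graph connectivity gives $\Omega(n\log n)$ for deterministic ones [Hajnal et al. 1988]. By Proposition 5.6, no argument that also applies to nondeterministic protocols can go further.

The closest lower bound for alternating fixpoints is due to Parys [2013]. He shows that evaluating one least and one greatest fixpoint, nested, over $\{0,1\}^n$ takes $\Omega(n^2/\log n)$ calls to a black-box monotone function. There the algorithm can only evaluate the function. Here each party knows its component and can say anything about it, and Theorem 5.5 shows that a quadratic bound then fails.

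Several of our tools come from elsewhere. A distinguished column that points to witnesses in all other columns is the idea behind the pointer function of Göös et al. [2015]. Hiding a certificate at an address that is hard to compute is the cheat-sheet technique of Aaronson et al. [2016], carried over to communication by Anshu et al. [2016]. What Section 4 adds is a way for unfounded sets to use that certificate to recycle the interface.

Schedules are decision lists [Rivest 1987], and Report is the halving algorithm [Littlestone 1988]. Distributed learning of decision lists was studied by Balcan et al. [2012]. Treating small and large sets separately follows work on parity and Büchi games [Jurdziński et al. 2008; Chatterjee and Henzinger 2014]. Lemma 5.4 lets a single halving argument run through all removals of unfounded sets.

### 6.2 Conclusions

Keeping the ontology behind an oracle costs $n^{3/2}$ bits in the worst case, up to logarithmic factors. No change to the oracle or to the evaluation strategy of SLG($\mathcal O$) can bring the exchange close to linear in the size of the interface, even for one $\mathcal{EL}$ axiom. For each depth $a\ge2$, our upper and lower bounds differ by a factor $O(\log^{5/2}n)$.

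Two questions remain. Our protocol searches through sets and schedules, and we do not know whether its cost can be attained in polynomial time with an entailment reasoner. Also, we have not shown that the lower bound persists for knowledge bases whose well-founded model has no undefined atoms.
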